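# Instance-Optimal Rematerialization at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Rematerialization saves memory by recomputing intermediate tensors. Kumar, Purohit, Svitkina, Vee, and Wang showed that an $n$-node computation graph of treewidth $k$ can be scheduled in memory $O((M_{\rm in}+kM_{\max})\log n)$. We replace $\log n$ by the largest Strahler order of an in-tree in the graph, keeping their bounds on schedule length and running time. This parameter is at most $\log(n+1)$, and every schedule must at some point hold at least that many tensors. For unit-size tensors and arbitrary in-degree, we improve the approximation ratio for peak memory from $O(k\log n)$ to $O(k)$. For fixed $k$ and $\varepsilon$, we find in polynomial time a schedule whose memory is within a constant factor of optimal and whose length is within a factor $O(n^\varepsilon)$ of optimal.

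## 1 Introduction

Whether a large model can be trained on a given accelerator often depends on how many intermediate tensors must be stored at once. A compiler can lower this number by discarding a tensor and recomputing it later. Finding the best such schedule is PSPACE-complete [10], so it is natural to look for structure in the computation graph. Kumar et al. [16] showed that small treewidth suffices for a schedule of logarithmic memory and polynomial length. They asked which structural parameter actually characterizes rematerialization.

To see what treewidth misses, compare a balanced binary reduction with backpropagation through a chain. Both have treewidth at most two. The reduction needs logarithmic memory under every schedule. The chain needs only constant memory, even if the schedule must have length $O(n^{1.01})$ [11]. A guarantee in terms of $n$ and treewidth treats the two alike.

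In this paper we show that, at bounded treewidth, reduction trees are the only obstruction to holding few tensors. Let $h$ be the largest number of levels of a complete binary in-tree that occurs in the graph, with edges allowed to be replaced by directed paths. Informally, our main result is a schedule with peak memory

$$O\big((M_{\rm in}+kM_{\max})\,h/\varepsilon\big)$$

that computes each node at most $n^{\varepsilon}(k+2)^{O(h/\varepsilon)}$ times (Theorem 8). Here $M_{\max}$ is the largest tensor size and $M_{\rm in}$ is the largest total input size of an operation. As a consequence, the main theorem of [16] holds with $h$ in place of $\log n$ (Corollary 9). The algorithm sweeps through the graph while holding a constant number of bags, chosen so that everything it must recompute has smaller $h$. If the sweep gets stuck, it finds a larger in-tree.

We also give a slower algorithm that removes the dependence on in-degree. For unit sizes it uses $O(k)$ times the optimal memory on every graph (Theorem 16). The optimum here ranges over all schedules, however long.

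## 2 Preliminaries

### 2.1 Computation Graphs and Schedules

We use the model of [16]. A computation graph is a directed acyclic graph $G$ on $n\ge2$ nodes, all of which have a path to a final node $f$. Each node has a running time and an output tensor of positive size. A *schedule* is a sequence of steps that compute or free tensors, and it must compute $f$. A node can be computed only when its inputs are in memory, and both inputs and output occupy memory during that step.

The *length* of a schedule is its total running time. If every node is computed at most $c$ times, the length is at most $c\,T_{\rm onepass}$, where $T_{\rm onepass}$ is the time to compute each node once. Let $\mathrm{OPT}$ be the least peak memory of any schedule, and let $M_{\min}$ be the smallest tensor size. We identify the nodes with $1,\dots,n$ in a topological order. The words "before", "after", "first", and "last", applied to nodes, refer to this order. Logarithms are base two.

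A *routine* for an induced subgraph $H$ is a sequence of steps on nodes of $H$ that is valid when the inputs from outside $H$ stay in memory. Its memory counts only the tensors it creates. If it recomputes a tensor that its caller holds, we count both copies, which can only overestimate memory.

An *instance* $(H,t)$ is an induced subgraph in which every node has a path to $t$. A routine *solves* it if it computes $t$ exactly once, as its last computation, and frees everything else. For $x\notin Z$, the *cone* $H(x,Z)$ is the subgraph induced by the nodes with a path to $x$ in $H-Z$. It is an instance with target $x$, and its outside inputs within $H$ all lie in $Z$.

### 2.2 Treewidth and Tree Decompositions

A tree decomposition is a tree of node sets, called *bags*, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one. Decompositions and connectivity ignore edge directions.

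We assume a decomposition of $G$ of width $k$ with at most $n$ bags is given; the bound on the number of bags is no restriction [16, Lemma 1]. Put $\kappa=k+1$. The result we improve is the following.

**Theorem 1** (Kumar et al. [16, Theorem 5]). *In time $O(kn^{1+\log(k+2)})$ one can compute a schedule of length $O(T_{\rm onepass}\,kn^{\log(k+2)})$ and peak memory $O((M_{\rm in}+kM_{\max})\log n)$.*

The *support* of a connected subgraph is the subtree of bags that it meets. Subgraphs with disjoint supports are disjoint. We need a classical fact about subtrees [13].

**Lemma 2.** *For any tree decomposition and any family of connected subgraphs, either $c+1$ members have pairwise disjoint supports, or some $c$ bags together meet every member.*

*Proof.* Root the decomposition and scan it bottom-up. Select a bag if it is the top of the support of a member that misses all bags selected so far. In the end every member is met. Once a bag is selected, any member causing a later selection has support disjoint from the whole subtree rooted at that bag. Hence the members causing selections have disjoint supports. ∎

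The scan makes one query per bag $B$. It asks whether there is a member among the nodes that occur only at or below $B$ and in no selected bag.

### 2.3 In-Trees

An *in-tree* is a subgraph, not necessarily induced, that is a tree with all edges directed toward a root. We use two classical measures of a tree [6, 7, 20]. Both give a leaf the value $1$. If the children of a node have values $a_1\ge\dots\ge a_d$, then its value is

$$\max_{i\le\min(d,2)}(a_i+i-1)\quad\text{for the \emph{order}},\qquad \max_{i\le d}(a_i+i-1)\quad\text{for the \emph{rank}}.$$

The value of a tree is that of its root. Neither value decreases when the tree is enlarged, for example by appending a directed path to its root.

The *Strahler number* $h(G)$ is the largest order of an in-tree in $G$. The *register number* $\rho(G)$ is the largest rank. We have $h\le\rho$. Also $h\le\log(n+1)$, since a tree of order $j$ has at least $2^j-1$ nodes. The blocking argument of Paterson and Hewitt [18] gives a lower bound on memory.

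**Lemma 3.** $\mathrm{OPT}\ge\rho(G)M_{\min}\ge h(G)M_{\min}$.

*Proof.* Take a tree of rank $\rho$. At each node keep only the best $i$ children, where $i$ attains the maximum defining its rank. By induction, every leaf-to-root path of the pruned tree has at least $\rho-1$ branches hanging off it.

Consider the first moment at which memory meets every leaf-to-root path. Some such path $Q$ was missed just before. The node just computed is then the only node of $Q$ in memory, and it must be the leaf of $Q$. Hence every branch hanging off $Q$ also contains a node in memory. ∎

In an instance $(H,t)$, a *join* of in-trees $T,T'$ is an in-tree rooted at $t$ in which some node has two children whose subtrees contain $T$ and $T'$, respectively. If $T$ and $T'$ have order at least $j$, a join has order at least $j+1$. The same holds for rank.

**Lemma 4.** *Let $T,T'$ be in-trees in an instance $(H,t)$, with roots $u<u'$. If there is a path $Q$ from $u$ to $t$ such that $T\cup Q$ is disjoint from $T'$, then $T$ and $T'$ have a join.*

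*Proof.* Follow any path from $u'$ toward $t$ until it first meets $Q$. This path avoids $T$, because $u'>u$. Together with $T$, $T'$, and $Q$, it forms a join. ∎

## 3 Efficient Rematerialization via Strahler Numbers

Our algorithm makes two kinds of recursive calls. One lowers the allowed order of in-trees, and the other shrinks the graph by a factor $r$. To keep the number of calls of the first kind small, we only hold nodes from a small set $X$. We obtain it by the standard technique of closing a set of bags under lowest common ancestors (see, e.g., [8]).

**Lemma 5** (Coarsening). *Let $H$ be an induced subgraph consisting of a node $t$ and $m$ other nodes. Let $r\ge2$ be an integer and put $q=2r\kappa$. We can find a set $X\ni t$ and a tree decomposition $(W_b)_{b\in D}$ of $H$ with $|D|\le 2r$ such that, writing $X_b=W_b\cap X$:*

1. *$|X|\le q$ and $|X_b|\le2\kappa$ for every $b$;*
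2. *every node outside $X$ lies in exactly one $W_b$;*
3. *every component of $H-X$, called a* piece*, has at most $m/r$ nodes.*

*Proof.* Root a width-$k$ decomposition of $H$ at a bag containing $t$. Assign each other node to its topmost bag. Scan bottom-up. When more than $m/r$ uncharged nodes are assigned at or below the current bag, mark the bag and charge those nodes. Fewer than $r$ bags get marked. Mark the root too, and close the marked set under lowest common ancestors. This gives at most $2r$ marked bags. Let $X$ be their union.

Each component of unmarked bags has one marked parent and at most one marked child. Contract it into that child if there is one, and into the parent otherwise. This defines $(W_b)$. The set $X_b$ is contained in the union of the marked bag $b$ and its nearest marked ancestor, which gives (1).

A node outside $X$ occurs in only one unmarked component, which gives (2). Likewise, each piece lies in one unmarked component. Its nodes were all uncharged when the top bag of that component was scanned and left unmarked. This gives (3). ∎

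Property (2) has three consequences. Supports now refer to $D$.

* **(C1)** Each piece lies in a single $W_b$, and its neighbors lie in $X_b$.
* **(C2)** A connected set that meets both $X$ and $W_b$ meets $X_b$.
* **(C3)** If $T,T'$ have disjoint supports, then some $X_b$ meets every connected set that meets both $T$ and $T'$. Indeed, take an edge $bb'$ of $D$ separating the supports and note that $W_b\cap W_{b'}\subseteq X_b$.

Next we describe the sweep, in a form that also serves Section 5. Fix a coarsened instance $(H,t)$. A *test* is a deterministic procedure that takes $Z\subseteq X$ and $x\in X\setminus Z$. It either *passes* and supplies a routine solving $H(x,Z)$, or *fails* and returns a *witness*. A witness is an in-tree in $H(x,Z)$ rooted at $x$, in which $x$ has at most two children.

A *plan* maintains a held set $R\subseteq X$, initially empty. A node is *available* if it is held, or if the test has supplied a routine for it whose outside inputs in $H$ are all held. A plan has three kinds of steps:

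* *Fetch* an available node by running its routine, and add it to $R$.
* *Assemble* a node $x\in X\setminus R$, and add it to $R$. This is allowed only if every node of $X$ in $H(x,R)-x$ is available. We implement this step later.
* *Drop* a node from $R$.

**Lemma 6** (Sweep). *With $q^{O(1)}$ tests and $q^{O(1)}|H|$ additional time, we can find either a join of two witnesses or a plan that first acquires $t$ in its last step. The plan holds at most $35\kappa$ nodes, makes at most $5q^2$ fetches, and assembles each node at most once.*

*Proof.* For $Z\not\ni t$, let $A_Z$ be the node set of $H(t,Z)$. A path that avoids $Z$ and ends in $A_Z$ lies entirely in $A_Z$.

Call $(Z,\tau)$ *safe* if $\tau<t$, $Z\subseteq X\cap[1,\tau]$, $|Z|\le14\kappa$, and the test passes on $(x,Z)$ for all $x\in X\cap A_Z$ with $x\le\tau$. In that case $A_Z$ contains every node of $H$ after $\tau$. The pair $(\emptyset,0)$ is safe. We proceed in rounds, each starting from a safe pair with exactly $Z$ held.

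*Advancing.* For a triple $\pi=(b_1,b_2,b_3)\in D^3$, put
$$N_\pi=(X_{b_1}\cup X_{b_2}\cup X_{b_3})\cap A_Z.$$
Let $x_\pi$ be the first node $x\in X\setminus N_\pi$ after $\tau$ for which the test fails on $(x,Z\cup N_\pi)$, and let $T_\pi$ be the witness. If there is no such node, put $x_\pi=\infty$. Choose a triple $\pi^*$ maximizing $x_\pi$, and set $N=N_{\pi^*}$ and $\tau'=\min(x_{\pi^*},t)$.

Acquire the nodes of $N$ before $\tau'$ in increasing order, and then acquire $\tau'$. Nodes up to $\tau$ are fetched, and the others are assembled. To see that this is legal, consider the turn of a node $x$, and let $y\in X\cap A_Z$ be before $x$. If $y\le\tau$, it is available by safety. If $y\in N$, it is held. Otherwise the test passed on $(y,Z\cup N)$, and the outside inputs of that routine are before $y$ and hence held. Since $H(x,R)$ lies in $A_Z$, the condition for assembling holds.

If $\tau'=t$, the plan is complete. Suppose $\tau'<t$. Every node of $X\cap(Z\cup A_Z)$ up to $\tau'$ is now available.

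Each $T_\pi$ exists, lies in $A_Z$, and has its root in $X\cap(\tau,\tau']$. By (C2), its support avoids all three members of $\pi$. So no three bags of $D$ meet all these trees. Lemma 2 yields four of them, $T_1,\dots,T_4$, with pairwise disjoint supports. Applying (C3) to the six pairs gives a set $S\subseteq X$ with $|S|\le12\kappa$ such that

$$\text{a connected set avoiding }S\text{ meets at most one of }T_1,\dots,T_4.\tag{$*$}$$

*Changing the held set.* For each $b\in D$, put $K_b=(S\cup X_b)\cap[1,\tau']$ and scan $K_b$ in increasing order. *Accept* $z$ if $z\in Z\cup A_Z$. Otherwise run the test on $(z,Z\cup Z')$, where $Z'$ is the set accepted so far. Accept $z$ if the test passes and *reject* it if not. Let $Z_b$ be the final accepted set, so $|Z_b|\le14\kappa$.

If $(Z_b,\tau')$ is safe for some $b$, fetch the missing nodes of $Z_b$ in increasing order, drop everything else, and start the next round. Otherwise we find a join, in one of two ways.

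*Case 1: for some $b$, a rejected node lies in $A_{Z_b}$.* Let $z$ be the last such node, and let $Q$ be a path from $z$ to $t$ avoiding $Z_b$. By the choice of $z$, the path $Q-z$ avoids $K_b$.

Let $z_0$ be the first rejected node with a path $P$ to $z$ that avoids $Z\cup Z_b$; possibly $z_0=z$. Let $T$ be the witness returned when $z_0$ was rejected. It avoids $Z\cup Z_b$, since nodes accepted later come after $z_0$. By the choice of $z_0$, it contains no other rejected node. Thus $T-z_0$ avoids $K_b$.

Since $z_0$ was rejected, $z_0\notin A_Z$. Hence $z_0\le\tau$. Moreover, $P$ avoids $A_Z$ and so meets no $T_i$. The remaining nodes of $T\cup P\cup Q$ up to $\tau'$ form at most three connected sets: the at most two components of $T-z_0$, and an initial segment of $Q-z$. All three avoid $S$. Nodes after $\tau'$ belong to no $T_i$. By $(*)$, some $T_i$ is disjoint from $T\cup P\cup Q$. Its root is after $z_0$, so Lemma 4 gives a join.

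*Case 2: for every $b$, the set $A_{Z_b}$ avoids $K_b$.* Since $(Z_b,\tau')$ is not safe, there is a witness inside $A_{Z_b}$ with its root in $X\cap[1,\tau']$. Take a path from this root to $t$ inside $A_{Z_b}$. Extend the witness along it as far as possible without passing $\tau'$, and call the resulting in-tree $E_b$.

The tree $E_b$ meets $X$ and avoids $X_b$, so its support avoids $b$ by (C2). Thus no single bag meets all the trees $E_b$. By Lemma 2, two of them are disjoint. The unused part of each path lies after $\tau'$ and so avoids both trees. Lemma 4 again gives a join.

*Counting.* The value $\tau$ increases through $X$, so there are at most $q$ rounds. A round holds at most $14\kappa+6\kappa+1+14\kappa\le35\kappa$ nodes and makes at most $20\kappa\le5q$ fetches. It uses $q^{O(1)}$ tests and graph searches, and $H$ has at most $k|H|$ edges. ∎

Algorithm 1 uses itself as the test. The integer $r$ is fixed throughout the recursion.

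---

**Algorithm 1:** Rematerialization via Strahler Numbers.

**Function** `Solve`$(H,t,j)$

**Data:** An instance $(H,t)$ and an integer $j\ge0$.

**Result:** A routine solving $(H,t)$, or an in-tree rooted at $t$ of order greater than $j$.

1. If $j=0$, return the tree $\{t\}$. Otherwise, if $H=\{t\}$, return the routine that computes $t$.
2. Coarsen $H$ and apply Lemma 6. The test on $(x,Z)$ is `Solve`$(H(x,Z),x,j-1)$. If that call returns a tree, keep at most two children of its root, those of highest order.
3. If a join is found, return it.
4. Otherwise return the plan, implementing each assembly of a node $x$ with held set $R$ as follows.
   * For each $b\in D$:
     * Fetch the nodes of $X_b$ that lie in $H(x,R)-x$.
     * For each piece $C\subseteq W_b$ containing an input of $x$, let $C_x$ be the subgraph induced by the nodes that reach $x$ within $C\cup\{x\}$. Call `Solve`$(C_x,x,j)$. If it returns a tree, extend that tree to $t$ and return it instead of the plan. Otherwise run the routine without its last computation, keeping only the inputs of $x$.
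     * Free the fetched nodes, keeping one copy of each input of $x$.
   * Compute $x$ and free the copies kept for it.

---

**Lemma 7.** *Algorithm 1 terminates and returns the stated result.*

*Proof.* Each recursive call decreases $j$ or $|H|$ and increases neither, so we may use induction. Witnesses have order at least $j$, and the pruning in Step 2 preserves order. A join therefore has order greater than $j$. So does a tree returned in Step 4.

It remains to check assembly. The nodes it fetches are available by the definition of a plan. By (C1), every input of a node of $C_x-x$ that lies in $H$ but outside $C_x$ belongs to $X_b$. Such an input is either in $R$ or in $H(x,R)-x$, so it is in memory when the routine for $C_x$ runs. Finally, every input of $x$ in $H$ is held, fetched, or supplied by a piece. ∎

**Theorem 8.** *Let $h=h(G)$ and $0<\varepsilon\le1$. In time $n^{1+\varepsilon}(k+2)^{O(h/\varepsilon)}$ one can compute a schedule of length at most*
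$$T_{\rm onepass}\cdot n^{\varepsilon}(k+2)^{O(h/\varepsilon)}$$
*and peak memory*
$$O\big((M_{\rm in}+kM_{\max})\,h/\varepsilon\big).$$
*The hidden constants are absolute, and $h$ need not be known.*

*Proof.* Say that an instance has *scale* $s$ if it has fewer than $r^s$ nodes besides its target. Scale zero is a base case. A call with parameters $(s,j)$ makes tests with parameters $(s,j-1)$ and calls on pieces with parameters $(s-1,j)$.

We first bound memory. Apart from one active subroutine, a call holds the $35\kappa$ nodes of its plan, at most $2\kappa$ further fetched nodes, and the inputs and output of one operation. By induction its memory is at most
$$(s+j)(M_{\rm in}+38\kappa M_{\max}).$$

Next, let $c(s,j)$ bound the number of times any node is computed. Each assembly makes at most $2q$ fetches, so there are at most $7q^2$ fetches in total. Each node of $X$ is assembled at most once. By (C1), each piece takes part in at most $2\kappa$ assemblies. Therefore
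$$c(s,j)\le7q^2\,c(s,j-1)+2\kappa\max\{1,c(s-1,j)\},$$
and induction gives $c(s,j)\le(14q^2)^j(4\kappa)^s$.

For the running time, we store routines with pointers to their subroutines. A decomposition of an instance $H$ with at most $|H|$ bags takes $O(\kappa|H|\log n)$ time to build. Keep the topmost bag of each node of $H$, restrict it to $H$, and attach it to its nearest kept ancestor, found by sorting in preorder.

The calls on pieces have total size at most $4\kappa|H|$. So the time per node satisfies
$$\theta(s,j)\le q^{O(1)}\big(\log n+\theta(s,j-1)\big)+4\kappa\,\theta(s-1,j).$$
This gives $\theta(s,j)\le q^{O(j)}(8\kappa)^s\log n$ for $j\ge1$. Writing out the schedule costs $O(s+j)$ per computation.

Finally, run `Solve`$(G,f,j)$ for $j=1,2,\dots$, with $s=\lceil aj/\varepsilon\rceil$ and $r=\lceil n^{1/s}\rceil$, where $a$ is a large absolute constant. By Lemma 7, a routine is returned for some $j\le h$. Since $q\le4\kappa n^{1/s}$, every factor $q^{O(j)}$ above is at most $n^{\varepsilon/2}(4\kappa)^{O(j)}$. Together with $\log n=O(n^{\varepsilon/2}/\varepsilon)$, this proves all three bounds. ∎

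**Corollary 9.** *Theorem 1 holds, with the same bounds on running time and length, with peak memory $O((M_{\rm in}+kM_{\max})\,h(G))$.*

*Proof.* Take $\varepsilon=1/2$. For an absolute constant $c$, trial $j$ takes time $n^{3/2}(k+2)^{cj}$ and, if successful, computes each node at most $n^{1/2}(k+2)^{cj}$ times. Run only the trials with $j\le(\log n)/(2c)$. For these, $n^{1/2}(k+2)^{cj}\le n^{\log(k+2)}$, so the bounds of Theorem 1 are respected. If all trials fail, then $h>(\log n)/(2c)$, and the schedule of Theorem 1 already has the claimed memory. ∎

By Lemma 3, this memory is within a factor $O((M_{\rm in}+kM_{\max})/M_{\min})$ of optimal.

## 4 Hard Instances

We show that the product $kh$ and the factor $1/\varepsilon$ in the memory bound are both needed. The first construction combines Cook's pyramids [4] with an interval argument in the style of Paul, Tarjan, and Celoni [19].

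**Proposition 10.** *For all integers $w\ge2$ and $\ell\ge\log w$, there is a unit-size graph with in-degree at most two, treewidth $O(w)$, $h=\rho=O(\ell)$, and $\mathrm{OPT}\ge w\ell$.*

*Proof.* A pyramid has rows of $w,w-1,\dots,1$ nodes, and each node above the bottom row reads the two adjacent nodes below it. Start from an empty pyramid and consider the first moment at which memory meets every bottom-to-apex path. At that moment there are $w$ disjoint paths starting in the bottom row, each meeting memory [4]. They are the bottom node of a newly blocked path and the $w-1$ diagonals that enter this path from the side.

Let $G_0$ consist of $w$ isolated output nodes. The graph $G_\ell$ consists of two copies of $G_{\ell-1}$ and a *gadget*. The gadget has $w$ pyramids, whose apexes are the outputs of $G_\ell$. Each bottom node ends a private *feeder* path of $2w$ gadget nodes. The $i$th node of a feeder reads the $i$th of the $2w$ outputs of the two copies.

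Consider an interval of a schedule that starts with fewer than $w$ nodes of $G_\ell$ in memory, and in which every output is in memory at some moment. We claim that at some moment of the interval after its start, at least $w\ell$ nodes of $G_\ell$ are in memory. This is clear for $\ell=0$.

For $\ell\ge1$, some pyramid starts empty. Let $t_1$ be the first moment at which all its paths are blocked. Let $t_0<t_1$ be the last earlier moment with fewer than $w$ gadget nodes in memory. One of the $w$ disjoint paths, together with its feeder, is empty at $t_0$. So that entire feeder is computed during $(t_0,t_1]$, and it reads every output of both copies.

Let $a_i\le t_0$ be the last moment up to $t_0$ at which copy $i$ has fewer than $w$ nodes in memory, and say $a_1\ge a_2$. By induction, copy 1 has $w(\ell-1)$ nodes in memory at some moment in $(a_1,t_1]$. If that moment is after $t_0$, the gadget contributes $w$ more. Otherwise copy 2 does. This proves the claim.

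Add a final path that reads the outputs of $G_\ell$. A gadget has pathwidth $O(w)$ and interacts with the rest of the graph through $3w$ outputs, so the treewidth is $O(w)$. Since $n=O(2^\ell w^3)$, we have $h=O(\ell)$. Order and rank coincide at in-degree two. ∎

The second construction is the familiar trade-off for reversing a chain [11]. We include a short proof.

**Proposition 11.** *For all integers $p\ge2$ and $B\ge1$, there is a graph with unit sizes and times, $n=4p^{B+1}$ nodes, treewidth two, and $h=2$, on which every schedule with memory $B$ has length at least $(p-1)n/4$.*

*Proof.* Let $m=n/2$. Take paths $a_1\to\dots\to a_m$ and $b_m\to\dots\to b_1$, and edges $a_i\to b_i$. When $b_i$ with $i>m/2$ is first computed, one of the $B+1$ index intervals $(i-p^{l+1},i-p^l]$, $0\le l\le B$, has no $a$-node in memory. All its $(p-1)p^l$ nodes must be computed again before $b_{i-p^l}$ is. Start at $i=m$ and repeat from $i-p^l$ until $i\le m/2$. ∎

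## 5 Stronger Guarantees via Register Numbers

Algorithm 1 may hold many inputs of one operation while it computes another, difficult input. This is the source of the term $M_{\rm in}h$. We now gather the inputs in stages, so that holding more nodes is paid for by a drop in rank. All sizes in this section are one.

**Lemma 12.** *An in-tree of maximum rank with a given root in a given induced subgraph can be found in time $n^{O(k)}$.*

*Proof.* A tree of rank at least $j$ rooted at $x$ exists if and only if there are an edge set $F$ and labels $a_v\in[1,n]$, $d_v\in[0,n]$ with the following properties:

* every node $v$ has out-degree at most one and in-degree $d_v$ in $F$;
* $a_x\ge j$, and $a_v=1$ whenever $d_v=0$;
* $a_u\ge a_v-d_v+1$ for every $(u,v)\in F$.

In one direction, prune the tree as in Lemma 3 and label its nodes by their ranks. In the other, induction in topological order shows that the nodes reaching $v$ in $F$ form an in-tree of rank at least $a_v$.

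These conditions can be solved by the usual dynamic program on the tree decomposition. For each node of the current bag, it stores the two labels and the numbers of incoming and outgoing edges chosen so far. There are $n^{O(k)}$ states. ∎

In particular, the queries in Lemma 2 can be answered in time $n^{O(k)}$ for all the families below.

**Lemma 13** (Staging). *Let $(H_0,x)$ be an instance with $\rho(H_0)\le j$, and let $u\ge1$ be an integer. In time $n^{O(k)}$ we can find sets $Y_i\subseteq H_i-x$ and cones $H_{i+1}=H_i(x,Y_i)$, ending when the cone is $\{x\}$, such that*
$$|Y_0|+\dots+|Y_i|\le4\kappa u2^i,$$
*and $H_{i+1}-x$ has no in-tree of rank at least $j-2^iu$.*

*Proof.* Put $\delta=2^iu$. Consider the in-trees of $H_i$ that have rank at least $j-\delta$ and are rooted at inputs of $x$. If $\delta+2$ of them were disjoint, attaching them to $x$ would give rank at least $j+1$. By Lemma 2, they are all met by a set $Y_i\subseteq H_i-x$ of size at most $(\delta+1)\kappa\le2\delta\kappa$.

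Every in-tree of $H_{i+1}-x$ extends within that graph to an input of $x$, which proves the rank bound. Once $\delta\ge j-1$, the next cone is $\{x\}$. ∎

Computing and holding $Y_0,Y_1,\dots$ in turn puts all inputs of $x$ in memory. We use this in two ways, depending on the size of $\rho=\rho(G)$. In both, the construction takes time $n^{O(k)}$ per computation in the resulting schedule.

**Lemma 14.** *For $0<\varepsilon\le1$, we can construct a schedule with memory $O(k\rho/\varepsilon)$ that computes each node at most $n^{\varepsilon/2}(k+2)^{O(\rho/\varepsilon)}$ times.*

*Proof.* We recursively solve instances $(H,t)$ of scale $s$ with $\rho(H)\le j$. We call $j$ the *level*. A one-node instance is solved directly.

*Easy cones.* Call a cone $H_0$ with target $x$ *easy* if $\rho(H_0-x)<j$. To solve it, apply Lemma 13 with $u=1$. In stage $i$, compute each $y\in Y_i$ by a recursive call on $H_i(y,\emptyset)$, and hold it. Then compute $x$.

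Stage $i$ makes calls at level $j-\delta_i$, where $\delta_0=1$ and $\delta_i=1+2^{i-1}$ for $i\ge1$. It makes at most $8\kappa\delta_i$ calls, and at most that many staged nodes are held.

*The sweep.* Coarsen $H$ and apply Lemma 6 with a test that passes exactly on easy cones. On any other cone with target $x$, take a rank-$j$ tree avoiding $x$ and extend it by a path to $x$. This is a witness. A join would have rank greater than $j$, so we obtain a plan. Tests are decided by Lemma 12, and their routines are constructed only when run.

*Assembly.* To assemble $x$, consider the rank-$j$ trees in $H(x,R)$ rooted at inputs of $x$. They intersect pairwise, so by Lemma 2 one bag $W_b$ meets them all. Fetch the nodes of $X_b$ in $H(x,R)-x$, and let $H'$ be the remaining cone of $x$.

By (C2), those trees that survive in $H'$ avoid $X$. If there are any, they all lie in one piece $C$, since they intersect pairwise. This piece lies in $W_b$ and contains an input of $x$. Applying Lemma 2 to the original decomposition gives a set $B\subseteq C\cap H'$ of at most $\kappa$ nodes meeting them all.

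For $y\in B$, the cone $H'(y,\emptyset)$ lies in $C$ by (C1). Compute each such $y$ by a call at scale $s-1$ and level $j$, and hold it. The remaining cone of $x$ is now easy. Solve it and free the temporary nodes.

*Bounds.* A call holds at most $38\kappa$ nodes outside its easy routines. It therefore holds at most $47\kappa\delta$ nodes during a recursive call that lowers $s+j$ by $\delta$. Its memory is at most $47\kappa(s+j)$.

It runs at most $5q^2+q(2\kappa+1)\le6q^2$ easy routines, and makes at most $2\kappa^2$ calls at scale $s-1$ inside each piece. Hence
$$c(s,j)\le6q^2\Big(1+\sum_{1\le\delta<j}8\kappa\delta\,c(s,j-\delta)\Big)+2\kappa^2c(s-1,j).$$
Since $\sum_{\delta\ge1}\delta\Lambda^{-\delta}\le4/\Lambda$ for $\Lambda\ge2$, induction gives $c(s,j)\le(400\kappa q^2)^j(4\kappa^2)^s$. Take $j=\rho$, $s=\lceil4\rho/\varepsilon\rceil$, and $r=\lceil n^{1/s}\rceil$. ∎

When $\rho$ is large we can afford to hold whole separators, as in [16].

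**Lemma 15.** *Let $r\ge2$ and $u\ge1$ be integers, and put $s=\lfloor\log_r n\rfloor+1$. We can construct a schedule with memory $O(k(\rho+(r+u)s))$ that computes each node at most $(6\kappa)^s2^{\rho/u}$ times.*

*Proof.* For an induced subgraph $H$ with $|H|<r^s$ and $\rho(H)\le j$, we define a routine `Visit`$(H,j)$ that computes every node at least once. It does nothing if $H$ is empty. Otherwise it coarsens $H$ with an arbitrary choice of $t$, and computes the nodes $x\in X$ in increasing order, holding them all.

To compute $x$, apply Lemma 13 to $H_0=H(x,X\setminus\{x\})$. In stage $i$, run `Visit`$(H_i\cap C,j_i)$ for each piece $C$, where $j_0=j$ and $j_i=j-2^{i-1}u$ for $i\ge1$. Keep one copy of each node of $Y_i$ when it is computed. After the last stage, compute $x$ and free the sets $Y_i$. Once all of $X$ is held, run `Visit`$(C,j)$ on each piece and free $X$.

During stage $i$ the call holds at most $q+4\kappa u+8\kappa(j-j_i)$ nodes. By induction its memory is at most $8\kappa j+s(q+4\kappa u+1)$.

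Each piece is involved for at most $2\kappa$ nodes $x$, and in one final visit. The number of computations of a node in a piece is therefore at most $(2\kappa+1)\sum_i c(s-1,j_i)$. Nodes of $X$ are computed once. Since $\sum_i2^{(j_i-j)/u}<2$, induction gives $c(s,j)\le(6\kappa)^s2^{j/u}$. ∎

**Theorem 16.** *Let $G$ have unit-size tensors and arbitrary in-degree.*

1. *In time $n^{O(k)}$ one can compute a schedule of length $T_{\rm onepass}\,n^{O(\log(k+2))}$ and peak memory $O(k\rho)\le O(k)\cdot\mathrm{OPT}$.*
2. *For fixed $k$ and $\varepsilon>0$, one can compute in polynomial time a schedule of length $O(n^\varepsilon T_{\rm onepass})$ and peak memory $O(\mathrm{OPT})$.*

*Proof.* Compute $\rho$ by Lemma 12. By Lemma 3, $\rho\le\mathrm{OPT}$.

For (1), if $\rho\le\log n$, use Lemma 14 with $\varepsilon=1$. Otherwise use Lemma 15 with $r=2$ and $u=\lceil\rho/\log n\rceil$.

For (2), assume $\varepsilon\le1$. There is a constant $\gamma=\gamma(k,\varepsilon)>0$ such that Lemma 14 suffices whenever $\rho\le\gamma\log n$. Otherwise use Lemma 15 with $r=\lceil(6\kappa)^{2/\varepsilon}\rceil$ and $u=\lceil2\rho/(\varepsilon\log n)\rceil$. Each node is then computed at most $6\kappa n^\varepsilon$ times, and the memory is $O(\rho+\log n)=O(\rho)$. ∎

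Thus $\rho\le\mathrm{OPT}\le O(k\rho)$, and Proposition 10 shows that the factor $k$ in this relation is tight. For general sizes, ignoring the sizes and applying part (1) gives an approximation ratio of $O(kM_{\max}/M_{\min})$.

## 6 Related Work

The closest work is that of Kumar et al. [16], whose model and use of bags as checkpoints we adopt. Their theorem implies an $O(k\log n)$-approximation for peak memory. Their pathwidth algorithm has polylogarithmic overhead in length, but also uses polylogarithmic memory. Multilevel checkpointing of chains is developed by Griewank [11] and Chen et al. [3], and our choice $r\approx n^{1/s}$ follows that idea.

Groenland, Joret, Nadara, and Walczak [12] proved an undirected counterpart of our structural result. A graph of treewidth $k$ has pathwidth at most $(k+1)h+1$ or contains a subdivided complete binary tree of height $h+1$. Their algorithm returns both a decomposition and a tree certificate, and it suggested the form of ours. Their theorem does not give an approximation for rematerialization, because pathwidth is not a lower bound on memory. For example, a complete binary out-tree whose leaves feed a path from left to right has bounded treewidth and logarithmic pathwidth, but $h=2$.

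With unit sizes, rematerialization is the black pebble game. Worst-case bounds are known for general graphs [2, 14] and, through separators, for planar graphs [17]. On general graphs, approximation within an additive $n^{1/3-\varepsilon}$ is PSPACE-hard [5]. Order and rank are the classical register counts for expression trees [6, 7, 20]. To our knowledge, no approximation ratio depending only on treewidth was previously known for pebbling with unrestricted recomputation.

Other work limits recomputation. Jin et al. [15] study schedules that compute each node once, and Anand [1] gives an $O(\log n)$-approximation for register sufficiency in that setting. Fomin, Koryabkin, and Sheludko [9] give an exact algorithm parameterized by treewidth, the memory budget, and a cap on how often each node is computed. Our lower bound on the optimum assumes no such cap.

## 7 Conclusions

At bounded treewidth, the in-trees of a computation graph determine up to a constant factor how many tensors must be held at once. That bound can be reached with a schedule of length $O(n^\varepsilon T_{\rm onepass})$. Corollary 9 improves the earlier memory guarantee for arbitrary tensor sizes, but our constant approximation ratios require the sizes to be comparable. It remains open whether a ratio depending only on treewidth is possible for arbitrary sizes. We have not optimized the constants or implemented the algorithms, and it would be useful to measure the Strahler numbers of real training graphs.
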